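# Rate–Overshoot Limits of Reference Governors for Torque-Limited Attitude Control on $SO(3)$

Claude

*Autonomous unpublished manuscript*

**Abstract—** The periodic event-triggered explicit reference governor (PET-ERG) of Nakano et al. achieves an error bound $C\mathrm e^{-ct}$ with unspecified constants. This letter determines how $C$ must grow with $c$ for slews that start at rest, when the inner loop is linear and decays at rate at least $c$. For proportional-derivative (PD) loops and a fixed torque bound, the best $\ln C$ has order $c^2$ if the reference must be safe to freeze at all times. It has order $c$ if this is required only at periodic sampling instants. In the small-torque limit we obtain sharp constants. On unobstructed slews about the major axis, a tuned PET-ERG is optimal among governors confined to its Lyapunov level sets. For a spherical body, the best PD-based governor that can freeze at any time reduces $\ln C$ by exactly the factor $4\mathrm e$. For any body, axis-wise inner loops with $n$ poles per axis allow such a governor an angular momentum of $(2+o(1))n/c$ times the torque bound, and no more. Apart from the PET-ERG, the matching references are planned offline.

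## I. INTRODUCTION

An explicit reference governor (ERG) enforces constraints by slowing the reference of a stabilized system [2]. Versions for rigid bodies with torque and pointing constraints appear in [3], [4]. The PET-ERG of [1] adds a periodic trigger, and [1, Theorem 2] proves the estimate

$$\|R-R_d\|+\|\omega\|+\|R_g-R_d\|\le C\mathrm e^{-ct},\qquad t\ge0, \tag{1}$$

for some $c,C>0$. It does not say which pairs $(c,C)$ are possible.

Such governors are known to be conservative. Simulations in [2] show slower settling than with an optimization-based governor, and [4] reports a gain of two orders of magnitude from enlarging the invariant set. These comparisons do not show what a further redesign could achieve. Known trade-offs involving the decay rate concern other questions, such as peaking in linear feedback [5] and the controller order needed for monotonic tracking [6]. A torque bound by itself only forces $\ln C$ to grow linearly in $c$.

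We identify a stronger obstruction. The PET-ERG keeps the state in a set from which the reference can be frozen safely. Once the reference is frozen, a fast linear loop removes all angular momentum quickly, and this requires torque. The body must therefore move slowly. As the torque bound $\bar\tau$ tends to zero, the best constant satisfies

$$\ln C\sim \frac{cL}{b\,\bar\tau},$$

where $L$ is the inertia-weighted length of the slew and $b$ is given below. Here $\chi$ is the ratio of the extreme principal moments and $T_s$ is the sampling period.

| Requirement | Inner loop of rate $c$ | Best $b$ |
|---|---|---|
| Level sets of [1] | PD, scalar gains | $1/(2(1+\sqrt\chi)c)$ |
| Safe to freeze at all times | PD, gains proportional to inertia | $\mathrm e/c$ |
| Safe to freeze at sampling instants | PD, gains proportional to inertia | $\mathrm e/c+T_s/4$ |
| Safe to freeze at all times | Axis-wise, $n$ poles per axis | $(2+o(1))n/c$ |

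The first row is a bound for every slew. It is sharp for unobstructed slews by an angle $\Theta<\pi$ about the major axis, with $L$ read as $\Theta$ times the largest moment. The other rows are sharp for every slew, with the loop fixed before $\bar\tau\to0$. For scalar PD gains we also prove nonasymptotic bounds that are uniform in the gains. The results do not cover saturated inner loops.

The states that are safe to freeze form the maximal output admissible set of Gilbert and Tan [7]. The idea of requiring a safe backup only at selected instants comes from model predictive shielding and gatekeeper, reviewed in [8]; we quantify its benefit for this problem. The last row rests on a finite-range inequality for exponential sums. Erdélyi [9, Theorem 3.1] proved one with range $9n/(2c)$ in our normalization, whereas we need the range $2n/c$. The matching loop uses the Laguerre approximation of a delay [10]. We know of no earlier bound on $C$ of order $\exp(c^2)$ for reference governors.

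### Notation and Preliminaries:

We write $\hat xy=x\times y$, denote the inverse of the hat map by $\vee$, and put $\operatorname{sk}(X)=(X-X^{\mathsf T})/2$. Vectors carry the Euclidean norm and matrices the Frobenius norm. The $L^p$ norm of a signal is $\|\cdot\|_p$, convolution is $*$, and $D=d/dt$. The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$. Two attitudes that differ by an angle $\theta\in[0,\pi]$ are at distance $2\sqrt2\sin(\theta/2)$.

## II. PROBLEM STATEMENT

As in [1], consider

$$\dot R=R\hat\omega,\qquad J\dot\omega=(J\omega)\times\omega+\tau,$$

subject at all times to

$$\|\tau\|\le\bar\tau, \tag{2a}$$

$$a_c^{\mathsf T}Ra_b\ge\cos\theta_c, \tag{2b}$$

with unit vectors $a_b,a_c$ and $0<\theta_c<\pi$. We use principal axes, so $J=\operatorname{diag}(J_1,J_2,J_3)$ with $0<J_1\le J_2\le J_3\le J_1+J_2$. The last inequality holds for every physical body. Put $\chi=J_3/J_1$. Since $D(RJ\omega)=R\tau$, the function $\|J\omega\|$ is $\bar\tau$-Lipschitz.

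Let $\mathcal A$ be the open, connected set where (2b) is strict, and fix distinct $R_0,R_d\in\mathcal A$. A slew starts with $R=R_g=R_0$ and $\omega=0$, where $R_g$ is the applied reference. Given $c>0$, we write $C\in(0,\infty]$ for the smallest constant in (1).

Let $\ell(R)$ be the infimum of $\int\|J\xi\|$ over curves $\gamma'=\gamma\hat\xi$ that join $R$ to $R_d$ in $\overline{\mathcal A}$, and set $L=\ell(R_0)$. The value $L$ is approached by smooth regular curves in $\mathcal A$, because a short gradient flow of $a_c^{\mathsf T}Ra_b$ pushes any admissible curve into $\mathcal A$ with a small change of length. For $0<\delta<L$, let

$$r(\delta)=\inf\{\|R-R_d\|:R\in\overline{\mathcal A},\ \ell(R)\ge\delta\}>0 .$$

Our objective is to minimize $C$ over the architectures below.

## III. CONTROL ARCHITECTURE

### A. Inner Loops

Let $R_e=R^{\mathsf T}R_g$ have angle $\theta$, and put $\eta=\operatorname{sk}(R_e)^\vee$, so that $\|\eta\|=\sin\theta$. The PD law and Lyapunov function of [1] are

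$$\tau=k_p\eta-k_d\omega,\qquad V=\tfrac12\omega^{\mathsf T}J\omega+k_p(1-\cos\theta). \tag{3}$$

For constant $R_g$ we have $\dot V=-k_d\|\omega\|^2$.

More generally, an *inner loop of order $n\ge2$* is given by

$$d_i(D)\tau_i=J_i\big(N_i(D)\eta_i-F_i(D)\omega_i\big),\qquad i=1,2,3.$$

Here $d_i$ is a real monic polynomial of degree $n-2$, and $N_i,F_i$ are real polynomials of degree at most $n-2$. We use the observer canonical realization, whose state $z$ starts at zero. The loop is *matched* if these polynomials do not depend on $i$. The law (3) has order 2, and it is matched when $\chi=1$.

The loop *has rate $c$* if all roots of $p_i=s^2d_i+sF_i+N_i$ satisfy $\operatorname{Re}s\le-c$. For (3), summing the roots and their reciprocals then gives

$$k_d\ge2J_3c,\qquad k_d/k_p\le2/c. \tag{4}$$

Conversely, shifting $s$ by $c$ shows that (3) has rate $c$ whenever $k_d\ge2J_3c$ and $k_p\ge ck_d$.

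Let $h_i$ be the impulse response of $N_i/p_i$, extended by zero to negative times. Then $h_i(0)=0$ and $\int h_i=1$. Write $\dot R_g=R_g\hat\omega_g$. Near the equilibrium, $x=(\eta,\omega,z)$ is a chart in which

$$\dot x=Ax+B\omega_g+O(\|x\|^2+\|x\|\|\omega_g\|),\qquad\tau=Gx. \tag{5}$$

The eigenvalues of $A$ are the roots of the $p_i$. From zero initial state, the linear part gives $\tau_i=J_i\dot h_i*\omega_{g,i}$.

We use a standard consequence of variation of constants. For a fixed stable loop and small $\rho\ge\|x(0)\|+\|\omega_g\|_\infty$, the solution of (5) is $O(\rho)$ and differs from that of the linear part by $O(\rho^2)$, uniformly in time.

### B. Reference Governors

References are continuous and piecewise $C^1$. A state is *holdable* if freezing $R_g$ there yields a trajectory that satisfies (2) and along which $(R_e,\omega,z)\to(I,0,0)$. A reference is *$T_s$-holdable* if its trajectory satisfies (2) and is holdable at every $t_k=kT_s$. For $T_s=0$ we require holdability at every time.

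For the law (3), let $\Gamma_d$ be the largest level such that $V\le\Gamma_d$ implies (2a). A *level-set reference* is one whose trajectory satisfies (2b) and $V\le\Gamma_d$.

The PET-ERG is

$$\dot R_g=\kappa(\Gamma-V)\,\mathbf 1_{\{c_\Gamma V(t_k)\le\Gamma(t_k)\}}\frac{\rho_n}{\max\{\|\rho_n\|,\varepsilon\}},\qquad t\in[t_k,t_{k+1}), \tag{6}$$

with $\kappa,\varepsilon>0$ and $c_\Gamma>1$. Its threshold is $\Gamma=\min\{\Gamma_d,\Gamma_g(R_g),k_p(2-\varepsilon_\Gamma)\}$, where $\varepsilon_\Gamma\in(0,2)$ and the continuous positive function $\Gamma_g$ enforces (2b). The field $\rho_n$ is the negative gradient of $\frac12\operatorname{tr}(I-R_g^{\mathsf T}R_d)+P_r$, where $P_r$ is a repulsive potential that vanishes near $R_d$.

By [1, Theorem 1], $V\le\Gamma$ at all times. Hence (6) produces level-set references, and they are $0$-holdable whatever its sampling period.

**Remark 1.** If (6) satisfies (1) with one $c$ for all admissible initial conditions, then (3) must have rate $c$. To see this, start at $R=R_g=R_d$ with a small $\omega=\epsilon e_i$. Then $R_g\equiv R_d$, and the rotation angle obeys $J_i\ddot y+k_d\dot y+k_p\sin y=0$. Let $-\lambda$ be a slowest root of $p_i$ and put $u=J_i\dot y+(k_d-J_i\lambda)y$. Then

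$$\dot u=-\lambda u+k_p(y-\sin y),\qquad y=O(\epsilon\,\mathrm e^{-t\operatorname{Re}\lambda/2}).$$

If $\operatorname{Re}\lambda<c$, estimate (1) gives $\mathrm e^{\lambda t}u\to0$. Thus $J_i\epsilon=u(0)=O(\epsilon^3)$, a contradiction.

## IV. RATE–OVERSHOOT LIMITS ON $SO(3)$

### A. Level-Set Governors

We first convert a speed limit into a bound on $C$.

**Lemma 1.** *Suppose that (2b) holds and $\int_0^t\|J\omega\|\le v(t+t')$ for all $t\ge0$, where $v>0$ and $t'\ge0$. Then, for $0<\delta<L$,*

$$\ln C\ge c\Big(\frac{L-\delta}{v}-t'\Big)+\ln r(\delta).$$

*Proof.* At $t=\max\{0,(L-\delta)/v-t'\}$ we have $\ell(R(t))\ge\delta$. Evaluate (1) at that time. ∎

The next bound holds for every navigation field and trigger.

**Theorem 1.** *Let (3) have rate $c$, assume $\mu:=\bar\tau/(4J_3c^2)\le1$, and put*

$$v=\frac{\bar\tau\sqrt{1+\mu^2}}{2(1+\sqrt\chi)\,c}.$$

*Every level-set reference satisfies*

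$$\ln C\ge c(L-\delta)/v+\ln r(\delta),\qquad 0<\delta<L.$$

*If $R_d=R_0\exp(\Theta\hat e_3)$ with $0<\Theta\le\pi$, it also satisfies*

$$\ln C\ge cJ_3(\Theta-\delta)/v+\ln\big(2\sqrt2\sin(\delta/2)\big),\qquad0<\delta<\Theta. \tag{7}$$

*Proof.* Put $Q=k_p+k_d^2/J_1$ and $M=J+(k_d^2/k_p)I$, with diagonal entries $M_i$. We claim that

$$\bar\tau^2\le2Q\Gamma_d\le(1+\mu^2)\bar\tau^2. \tag{8}$$

Since $2V\ge\omega^{\mathsf T}J\omega+k_p\|\eta\|^2$, the Cauchy–Schwarz inequality gives $\|\tau\|^2\le2QV$. This proves the left inequality.

For the right one, (4) gives $s:=\bar\tau/Q\le\mu$. Take $\eta=se_1$ with $\theta\le\pi/2$, and $\omega=-(k_ds/J_1)e_1$. The torque has norm $\bar\tau$, and any larger speed in this direction violates (2a). As $2(1-\cos\theta)\le s^2(1+s^2)$, this state has $2QV\le(1+\mu^2)\bar\tau^2$.

We next use the power balance

$$D\big(\tfrac12\omega^{\mathsf T}J\omega\big)=k_p\eta^{\mathsf T}\omega-k_d\|\omega\|^2 .$$

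The body starts at rest, so $k_d\int_0^t\|\omega\|^2\le k_p\int_0^t\eta^{\mathsf T}\omega$. By Cauchy–Schwarz, $\int_0^t\|\eta\|^2\ge(k_d/k_p)^2\int_0^t\|\omega\|^2$. Consequently,

$$\int_0^t\omega^{\mathsf T}M\omega\le2\int_0^tV\le2\Gamma_dt. \tag{9}$$

Another application of Cauchy–Schwarz, followed by (4), yields

$$Q\,\omega^{\mathsf T}M\omega\ge k_d^2\Big(\sqrt{\omega^{\mathsf T}J\omega/J_1}+\|\omega\|\Big)^2\ge4c^2(1+\sqrt\chi)^2\|J\omega\|^2. \tag{10}$$

Together, (8)–(10) give $\int_0^t\|J\omega\|\le vt$, and Lemma 1 applies.

It remains to prove (7). The numbers $m_i=\frac12\operatorname{tr}M-M_i$ are nonnegative, with $m_1+m_2=M_3$ and

$$\omega^{\mathsf T}M\omega=\sum_i m_i\|\dot Re_i\|^2 .$$

Suppose that $R(t)$ is at angle $\vartheta\le\Theta$ from $R_d$. Then each of $Re_1$ and $Re_2$ has traveled at least $\Theta-\vartheta$ on the unit sphere, so (9) gives $M_3(\Theta-\vartheta)^2\le2\Gamma_dt^2$. Using (8), and (10) with $\omega=e_3$, we obtain $J_3(\Theta-\vartheta)\le vt$. Evaluating (1) at $t=J_3(\Theta-\delta)/v$ proves (7). ∎

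The PET-ERG itself attains the coefficient in (7).

**Theorem 2.** *Let $R_d=R_0\exp(\Theta\hat e_3)$ with $0<\Theta<\pi$. Suppose that the arc $R_0\exp(s\hat e_3)$, $0\le s\le\Theta$, lies in $\mathcal A$ and that $P_r=0$ near it. For every $\beta>2(1+\sqrt\chi)$, there are gains of rate $c$ and parameters $c_\Gamma,\kappa(\bar\tau),\varepsilon(\bar\tau)$ such that (6), with any sampling period, satisfies*

$$\limsup_{\bar\tau\to0}\bar\tau\ln C\le\beta c^2J_3\Theta.$$

*Proof.* Take $c'>c$, $k_d=2J_3c'$ and $k_p=k_d^2/\sqrt{J_1J_3}$. The loop has rate $c'$, and $QM_3=k_d^2(1+\sqrt\chi)^2$. For small $\bar\tau$ we have $\Gamma=\Gamma_d$ on the arc.

We first set the indicator in (6) equal to one, and then verify that the event condition always holds. All motion is about $e_3$. Let $\vartheta$ be the angle from $R_g$ to $R_d$. Write $\sqrt\Gamma\,Y$ for the signed angle from $R$ to $R_g$, and put $\omega_3=\sqrt\Gamma Z$ and $W=V/\Gamma$. With $\kappa=K\sqrt{2/\Gamma}$ and $\varepsilon=\varepsilon'\sqrt\Gamma$, equation (6) becomes

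$$\dot\vartheta=-K\sqrt\Gamma\,(1-W)\min\Big\{1,\frac{\sin\vartheta}{\sqrt2\,\varepsilon}\Big\}.$$

While the minimum equals one, the equations for $(Y,Z)$ converge in $C^1$ on bounded sets, as $\Gamma\to0$, to

$$\dot Y=K(1-W)-Z,\qquad J_3\dot Z=k_pY-k_dZ,\qquad W=\tfrac12(k_pY^2+J_3Z^2). \tag{11}$$

This system has one equilibrium in $\{W<1\}$, determined by $Z_K=K(1-M_3Z_K^2/2)>0$. Its Jacobian has negative trace and positive determinant. Moreover, $Z_K\to\sqrt{2/M_3}$ as $K\to\infty$.

We show that the orbit of (11) from the origin converges to this equilibrium. The function $q=1-W$ satisfies

$$\dot q=-Kk_pYq+k_dZ^2,$$

so $q$ stays positive. A backward orbit from $\{q=0\}$ must enter $\{q<0\}$. Otherwise $q$ and $Z$ would vanish identically, forcing $Y=0$ and $q=1$. The limit set is invariant, so it lies in $\{q>0\}$.

Dividing the vector field by $q$ gives a field with divergence $-k_d/(J_3q)-k_dZ^2/q^2<0$. Dulac's criterion excludes cycles, and the Poincaré–Bendixson theorem gives convergence. In particular, $\sup_tW<1$.

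By continuous dependence and exponential stability, the exact solution is uniformly $o(1)$-close to this orbit during the first phase. Hence $W\le W_0$ there, for some $W_0<1$ independent of small $\Gamma$ and of $\varepsilon'$. The phase ends at

$$T=(1+o(1))\frac{\Theta}{Z_K\sqrt\Gamma},$$

with $\vartheta(T)\le3\varepsilon$.

Fix $W_1\in(W_0,1)$ and set $c_\Gamma=1/W_1$. Since $\dot V\le\sqrt{2k_pV}\,|\dot\vartheta|$, the remaining motion increases $\sqrt W$ by at most $3\varepsilon'\sqrt{k_p/2}$. For small fixed $\varepsilon'$ we thus have $W\le W_1$ throughout, so the event condition always holds.

Decreasing $\varepsilon'$ further gives $\dot\vartheta\le-2c\vartheta$ after $T$, while $|\dot\vartheta|=O(\vartheta)$. By (5) and $c'>c$, all errors are $O(\mathrm e^{-c(t-T)})$ for $t\ge T$. They are bounded before $T$, so $\ln C\le cT+O(1)$. Finally, (8) gives

$$\lim_{K\to\infty}\lim_{\bar\tau\to0}\bar\tau T=\Theta\sqrt{QM_3}=2(1+\sqrt\chi)c'J_3\Theta .$$

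Choose $c'$ close to $c$ and $K$ large. ∎

### B. Holdable Governors

We now drop the level sets. The following inequality bounds the momentum that a decaying torque transient can remove.

**Lemma 2.** *Let $f:[0,\infty)\to\mathbb R^3$ satisfy $p_i(D)f_i=0$. Assume that each $p_i$ is real, has degree $n\ge2$, and has all roots in $\operatorname{Re}s\le-c$. Then*

$$\Big\|\int_0^\infty f\Big\|\le\frac{2n+3n^{2/3}}c\,\|f\|_\infty .$$

*If $n=2$ and the $p_i$ coincide, the factor can be replaced by $\mathrm e/c$.*

*Proof.* Scale time so that $c=1$, and put $a=n^{-1/3}$. The Laplace transform of $f_i$ is a strictly proper function $q_i(s)/p_i(s)$. The function $q_i(s)/p_i(-s)$ has the same modulus on the imaginary axis, and it is the transform of a function $g_i$ supported on $t\le0$. Hence

$$\|\mathrm e^{at}g_i\|_2\le\|g_i\|_2=\|f_i\|_2 .$$

On the line $\operatorname{Re}s=-a$, pairing conjugate roots gives

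$$\Big|\frac{p_i(-s)}{p_i(s)}\Big|\le\Big(\frac{1+a}{1-a}\Big)^n\le\mathrm e^{2na+2}.$$

The last step uses $\ln\frac{1+a}{1-a}\le2a+2a^3$ for $a\le2^{-1/3}$. Apply Plancherel's theorem on this line and sum over $i$. With $T=2n+3/a\le4n$, we obtain

$$\|\mathrm e^{a(t-T)}f\|_2\le\mathrm e^{-1}\|f\|_2 .$$

It follows that $\|f\|_2^2\le T\|f\|_\infty^2+\mathrm e^{-2}\|f\|_2^2$. By Cauchy–Schwarz,

$$\int_T^\infty\|f\|\le\frac{\|f\|_2}{\mathrm e\sqrt{2a}}\le\sqrt{\frac{T}{2a(\mathrm e^2-1)}}\,\|f\|_\infty\le0.56\,n^{2/3}\|f\|_\infty .$$

Adding $T\|f\|_\infty$ and using $3n^{1/3}\le2.4\,n^{2/3}$ proves the first claim.

For the second claim, project onto the direction of $\int f$, so that $f$ is scalar. Let $h$ be the impulse response of $p(0)/p(s)$. Then $f=\alpha h+\alpha'\dot h$ with $\alpha=\int f$. Evaluating at a maximum of $h$ gives $|\alpha|\le\|f\|_\infty/\max h$. It suffices to show that $\max h\ge1/\mathrm e$.

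For roots $-\lambda\mathrm e^{\pm\mathrm i\psi}$ with $0<\psi<\pi/2$, we have $\lambda\ge1$ and

$$\max h=\lambda\mathrm e^{-\psi\cot\psi}\ge1/\mathrm e .$$

For real roots $-\lambda_1,-\lambda_2$ with $1\le\lambda_1<\lambda_2$, the maximum is $\lambda_1\mathrm e^{-\lambda_1t^*}$, where

$$t^*=\frac{\ln(\lambda_2/\lambda_1)}{\lambda_2-\lambda_1}\le\frac1{\lambda_1}.$$

The double root follows by continuity. ∎

**Theorem 3.** *Let $T_s\ge0$, and let the inner loop have rate $c$.*

*(i) For the law (3), any $\bar\tau>0$ and any $0<\delta<L$, every $T_s$-holdable reference satisfies*

$$\ln C\ge\frac{c(L-\delta)}{\bar\tau(9\chi^3/c+T_s/4)}-cT_s+\ln r(\delta).$$

*(ii) For a fixed loop of order $n$, every family of $T_s$-holdable references satisfies*

$$\liminf_{\bar\tau\to0}\bar\tau\ln C\ge\frac{cL}{b+T_s/4},$$

*where $b=(2n+3n^{2/3})/c$. For a matched loop of order 2, this holds with $b=\mathrm e/c$.*

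*Proof.* Suppose that all holdable states satisfy $\|J\omega\|\le b\bar\tau$. If $T_s>0$, the Lipschitz bound gives

$$\|J\omega(t)\|\le\bar\tau\big(b+\min\{t-t_k,\,t_{k+1}-t\}\big),\qquad t\in[t_k,t_{k+1}].$$

Thus, for any $T_s\ge0$, Lemma 1 applies with $v=\bar\tau(b+T_s/4)$ and $t'=T_s$. It remains to bound the momentum $\Pi=\|J\omega\|$ of a holdable state.

Let us prove (i), first assuming $\theta\le\pi/2$. After freezing at time zero, $\|\omega(t)\|\ge(\Pi-\bar\tau t)/J_3$. Also, $1-\cos\theta\le\sin^2\theta$ and $k_p\sin\theta\le\bar\tau+k_d\Pi/J_1$ at time zero. Therefore

$$\frac{k_d\Pi^3}{3\bar\tau J_3^2}\le k_d\int_0^\infty\|\omega\|^2\le V(0)\le\frac{\Pi^2}{2J_1}+\frac{(\bar\tau+k_d\Pi/J_1)^2}{k_p}.$$

With $q=c\Pi/\bar\tau$, the inequalities (4) turn this into

$$q^3/3\le\chi q^2/4+2(1/2+\chi q)^2 .$$

If $q\ge8\chi^2$, the right side is at most $2.51\chi^2q^2<q^3/3$. Hence $q<8\chi^2$.

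If $\theta>\pi/2$, the frozen trajectory later passes through a holdable state with $\theta=\pi/2$. At that state, (2a) and the preceding bound give

$$k_p\le\bar\tau+8\chi^2k_d\bar\tau/(cJ_1).$$

At the original state, $k_d\|\omega\|\le k_p+\bar\tau$. Thus

$$\Pi\le2J_3\bar\tau/k_d+8\chi^3\bar\tau/c\le9\chi^3\bar\tau/c,$$

which proves (i).

We next prove (ii). The pair $(G,A)$ is observable. Indeed, zero torque in the linear system makes $\omega$ constant, hence zero by stability. The same argument then applies to $\eta$, and $z=0$ because its realization is observable.

By (5), there are therefore $\rho,K>0$, independent of $\bar\tau$, such that every frozen trajectory with $\|x(0)\|\le\rho$ satisfies $\|x(0)\|\le K\|\tau\|_\infty$. If $K\bar\tau<\rho$, a frozen trajectory obeying (2a) cannot meet the sphere $\|x\|=\rho$. A holdable trajectory converges to the equilibrium, so it starts inside this sphere. It follows that $\|x(0)\|\le K\bar\tau$.

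The function $f(t)=G\mathrm e^{At}x(0)$ now satisfies

$$\|f\|_\infty\le\bar\tau+O(\bar\tau^2),\qquad p_i(D)f_i=0,\qquad J\omega(0)=-\int_0^\infty f .$$

Lemma 2 gives $\Pi\le b\bar\tau+O(\bar\tau^2)$. Apply Lemma 1, and let $\bar\tau\to0$ and then $\delta\to0$. ∎

### C. Attainment

The constants $\mathrm e$, $2n$ and $T_s/4$ in Theorem 3(ii) are sharp, the second as $n\to\infty$.

**Theorem 4.** *Consider any of the following cases:*

*(i) the law (3), $T_s\ge0$, and $b=1/c$;*

*(ii) matched loops of order 2, $T_s\ge0$, and $b=\mathrm e/c$;*

*(iii) matched loops of large order $n$, $T_s=0$, and $b=(2n-O(n^{4/5}))/c$, with an absolute implied constant.*

*For every $0<b'<b$, there is such a loop of rate $c$, independent of $\bar\tau$, that admits $T_s$-holdable references for small $\bar\tau$ with*

$$\limsup_{\bar\tau\to0}\bar\tau\ln C\le\frac{cL}{b'+T_s/4}. \tag{12}$$

*Proof.* Fix a loop of rate $c'>c$, and put $H=\max_i\|h_i\|_\infty$. We first prove (12) for every $b'<1/H$, provided that $T_s=0$ or $n=2$.

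Fix a small $\delta>0$. Choose a smooth curve $\gamma:[0,L']\to\mathcal A$ from $R_0$ to $R_d$ with $\gamma'=\gamma\hat\xi$, $\|J\xi\|=1$ and $L'<L+\delta$. Define the ramp

$$u(t)=\min\Big\{\frac{\delta t}{\max_i\|h_i\|_1},\ \frac{1-2\delta}H\Big\}.$$

If $T_s=0$, set $w=\alpha_i=0$. Otherwise, let $w\ge0$ be a smoothed triangular wave of period $T_s$ that vanishes near every $t_k$, with $|\dot w|\le1-2\delta$ and mean at least $(1-3\delta)T_s/4$. In this case $N_i$ and $F_i$ are constants, and we set $\alpha_i=(\dot w+F_iw)/N_i$. Then

$$h_i*(w+\dot\alpha_i)=w,$$

and this remains true when $w$ and $\alpha_i$ are truncated at a sampling instant.

Let $T$ be the first sampling instant, or the first time if $T_s=0$, at which $\bar\tau\int_0^T(u+w)\ge L'$. Choose $\tau'\le\bar\tau$ so that $\sigma(t)=\tau'\int_0^t(u+w)$ satisfies $\sigma(T)=L'$. Set

$$R_g(t)=\gamma(\sigma(t))\exp(\tau'\hat a(t)),\qquad a_i(t)=\xi_i(\sigma(t))\alpha_i(t),\qquad t\le T,$$

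and $R_g=R_d$ afterwards. On $[0,T]$,

$$\omega_{g,i}=\tau'\xi_i(\sigma)(u+w+\dot\alpha_i)+O(\bar\tau^2).$$

Freeze this reference at a sampling instant $t_*\le T$, or at any $t_*\le T$ if $T_s=0$. The choice $t_*=T$ gives the actual slew. The kernels $\dot h_i$ decay exponentially, while $\xi(\sigma(t))$ varies at rate $O(\bar\tau)$. Thus (5) gives, uniformly in $t$ and $t_*$,

$$\tau_i(t)=\tau'J_i\,\xi_i\big(\sigma(\min\{t,t_*\})\big)\,g_i(t)+O(\bar\tau^2),$$

$$g_i=h_i*(\dot u\mathbf 1_{[0,t_*]})-u(t_*)h_i(\cdot-t_*)+\dot w\mathbf 1_{[0,t_*]} .$$

The first term is bounded by $\delta$. The other two are bounded by $1-2\delta$ and are never nonzero simultaneously. Hence $|g_i|\le1-\delta$, and (2a) holds for small $\bar\tau$.

The attitude stays within $O(\bar\tau)$ of $\gamma$, which gives (2b). Local stability gives convergence after freezing, so the reference is $T_s$-holdable. Since $c'>c$, we have $\ln C\le cT+O(1)$, where

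$$\limsup_{\bar\tau\to0}\bar\tau T\le\frac{L+\delta}{(1-3\delta)(1/H+T_s/4)} .$$

A small $\delta$ gives (12). It remains to choose the loops, with $c'$ close to $c$.

For (i), take $k_d=2J_3c'$ and $k_p=c'k_d$. The function $y=1-\int_0^th_i$ is a free damped oscillation from rest, so $|y|\le1$. Since $J_i\dot h_i+k_dh_i=k_py$, we get $H\le k_p/k_d=c'$.

For (ii), take $p_i=(s+c')^2$. Then $h_i=c'^2t\mathrm e^{-c't}$ and $H=c'/\mathrm e$.

For (iii), scale time so that $c'=1$. Put $k=\lceil n^{4/5}\rceil$ and $m=n-k$, and define

$$N=\frac{(1+s)^m-(1-s)^m}{2ms},\qquad d=(1+s)^{n-2},\qquad F=\frac{(1+s)^n-N}s-sd .$$

Both $N$ and $F$ are polynomials of degree at most $n-2$, and $p=(1+s)^n$. Let $h^0$ be the function with transform

$$\frac{1-\mathrm e^{-2ms}}{2ms(1+s)^k}.$$

It is the convolution of the uniform density on $[0,2m]$ with a probability density, so $0\le h^0\le1/(2m)$.

On $s=\mathrm i\nu$, the transform $N/p$ of $h$ is obtained from that of $h^0$ by replacing $\mathrm e^{-2\mathrm im\nu}$ with $\mathrm e^{-2\mathrm im\arctan\nu}$. Since $|\nu-\arctan\nu|\le|\nu|^3/3$, Fourier inversion yields

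$$\|h-h^0\|_\infty\le\frac1{6\pi}\int_{\mathbb R}\frac{\nu^2\,d\nu}{(1+\nu^2)^{k/2}}=O(k^{-3/2})=O(n^{-6/5}).$$

Therefore $H\le(1+O(n^{-1/5}))/(2n)$, as required. ∎

For a spherical body and an unobstructed slew by $\Theta<\pi$, we have $L=J_3\Theta$, and (3) is matched. The best limiting value of $\bar\tau\ln C$ is then $4c^2L$ for level-set references and $c^2L/\mathrm e$ for $0$-holdable references. Their ratio is $4\mathrm e$.

At a fixed torque bound, sampling changes the order of growth.

**Corollary 1.** *Fix $J$, $\bar\tau$, $T_s$ and the slew. Let $C^*(c)$ be the infimum of $C$ over all laws (3) of rate $c$ and all $T_s$-holdable references. As $c\to\infty$, $\ln C^*(c)$ lies between positive multiples of $c^2$ if $T_s=0$, and between positive multiples of $c$ if $T_s>0$.*

*Proof.* Let $T_s=0$. The lower bound is Theorem 3(i). Rescaling time by $c\ge1$ replaces $(c,\bar\tau)$ with $(1,\bar\tau/c^2)$ and changes $C$ by a factor of at most $c$. Theorem 4(i) then gives the upper bound.

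Let $T_s>0$. Since $\|J\omega\|\le\bar\tau t$, we have $\ell(R(t))\ge L/2$ at $t=\sqrt{L/\bar\tau}$. This gives the lower bound.

For the upper bound, divide a smooth curve in $\mathcal A$ from $R_0$ to $R_d$ into $m$ equal pieces. Traverse each piece in one period, using a fixed smooth profile that is at rest near both ends. The required torque is $O(1/m)$, so (2) holds for some fixed $m$.

Take $k_d=2J_3c$ and $k_p=ck_d$. Along this motion,

$$\eta=(\tau+k_d\omega)/k_p=O(1/c).$$

For large $c$, this determines a smooth $R_e$ with angle below $\pi/2$. The reference $R_g=RR_e$ then reproduces the motion exactly. We have $V(t_k)=0$ for every $k$, so the reference is $T_s$-holdable. All errors vanish after time $mT_s$, whence $\ln C\le cmT_s+O(1)$. ∎

This last reference satisfies the event condition of (6) at every sample. It escapes the quadratic bound because it need not be holdable between samples.

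## V. NUMERICAL EXAMPLE

We evaluate (7) for the body of [1], with $J=\operatorname{diag}(1,2,3)\ \mathrm{kg\,m^2}$ and $\bar\tau=2.5\ \mathrm{N\,m}$. Consider a quarter turn about $e_3$ from $R_0=I$. In [1] the sensor axis is $a_b=e_3$, so the pointing constraint does not obstruct this turn.

With $\delta=0.1$, every PET-ERG whose inner loop has rate $c$ satisfies

$$C>1.7\times10^3\quad\text{for }c=1\ \mathrm s^{-1},\qquad C>7\times10^{15}\quad\text{for }c=2\ \mathrm s^{-1}.$$

These bounds hold for every choice of navigation field, $\kappa$, $c_\Gamma$ and sampling period. By comparison, a bang-bang torque about $e_3$ completes the turn in $2.75\ \mathrm s$ and keeps $\mathrm e^{2t}(\|R-R_d\|+\|\omega\|)$ below $800$.

## VI. CONCLUSIONS

This letter quantified how far the exponential estimate for the PET-ERG can be improved. With a PD loop of rate $c$, the ability to freeze the reference at any time forces $\ln C$ to grow like $c^2$, whatever safety margin is used. Requiring this ability only at sampling instants permits linear growth. In the small-torque limit, we obtained sharp contributions from the level sets on major-axis slews, from the order of the loop, and from the sampling period.

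We have not determined the exact constant for holdable references with scalar gains on a nonspherical body. A bound uniform over all dynamic loops at fixed torque, and a feedback implementation of the references in Theorem 4, also remain open.
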